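\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb, amsmath}
\usepackage{cite}
\title{A Short Proof of the Fork-Join Bounds\\ on Content Download Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\expec}{\mathrm{E}}
\newcommand{\var}{\mathrm{V}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the upper and lower bounds of Joshi, Liu and Soljanin on the mean response time of the $(n,k)$ fork-join system with Poisson arrivals and exponential service times. Each bound is proved at all loads below its first pole. The proof uses no auxiliary queueing system and does not divide a job into stages. Instead, both bounds come from one identity for the time a job waits for its predecessor to leave. The lower bound appears as an exponentially tilted mean of the download time in an empty system. In this form it also holds for new-better-than-used service times with a density and unbounded support, whenever the tilted mean exists.
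\end{abstract}

\section{Introduction}
A file stored on $n$ disks with a maximum distance separable (MDS) code of dimension $k$ can be recovered from any $k$ of them. A user can therefore contact all the disks and ignore the $n-k$ slowest. When many users do so, their requests form dependent queues at the disks, and the download time becomes hard to compute.

Joshi, Liu and Soljanin \cite{JLS12} introduced the $(n,k)$ fork-join system to model this situation. Their main result is a pair of bounds on its mean response time \cite[Theorems 2 and 3]{JLS12}; see also \cite{JLS14}. The upper bound comes from a comparison with the split-merge queue and the Pollaczek-Khinchin formula. The lower bound extends the one of Varki, Merchant and Chen \cite{VMC} for $k=n$. A job passes through $k$ stages, one for each completed task, and the bound is a sum of $k$ mean response times of $M/M/1$ queues. The monograph \cite{AL} presents the same arguments.

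The lower bound is the harder of the two, because it does not hold stage by stage (see Section~\ref{subsec:example}). Parag, Bura and Chamberland \cite{PBC} and Badita, Parag and Chamberland \cite{BPC} treat the stages together, as queues in tandem with state-dependent rates, and obtain bounds from tandem queues with fixed rates. This is the simplest complete route to the lower bound that we know of in earlier work. It requires identifying a $k$-dimensional Markov chain, comparing it with a second chain, and solving the second by Burke's theorem or Jackson's product form.

In this paper we replace those steps by a one-dimensional calculation. Let $\lambda$ be the arrival rate and $S$ the download time in an empty system. The key observation is that the sum in the lower bound equals
\begin{equation}
L=\frac{\expec[Se^{\lambda S}]}{\expec[e^{\lambda S}]},
\label{eq:L}
\end{equation}
an expression in which the stages no longer appear. We prove the bound in this form from a scalar inequality $Z'\geq\lambda Z$. The identity that produces this inequality also gives the upper bound, so no formula for a queue or a network of queues is needed.

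The argument uses only one direction of the memoryless property. It therefore extends to service times such as the shifted exponential, which the stage argument does not cover \cite{JLS12,Wang}. Its tools are classical, and we credit them where they are used. To our knowledge, this derivation of the lower bound and its extension are new.

Section~\ref{sec:order} recalls the download time in the absence of queueing. Section~\ref{sec:fj} defines the fork-join system, proves the two bounds, and treats other service time distributions. Section~\ref{sec:conclusion} concludes.

\section{Download Time Without Queueing}
\label{sec:order}
Fix $1\leq k\leq n$. Each disk holds a coded block of $1/k$ units of data. The times $X_1,\dots,X_n$ needed to read the blocks are independent and exponential with rate $\mu'=k\mu$, where $\mu$ is the rate for one unit. A lone request finishes at the $k^{th}$ smallest of these times, which we denote by $S$. Let $f$ be its density, and let $G(x)=\prob(S>x)$.

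While $j$ reads are unfinished, the next one ends at rate $j\mu'$. Hence $S$ is a sum of independent exponential variables with rates $j\mu'$, $n-k<j\leq n$ \cite{Renyi}. Writing $H_n=\sum_{j=1}^n 1/j$ and $H_{n^2}=\sum_{j=1}^n 1/j^2$ as in \cite{JLS12}, we have
\begin{equation}
\expec[S]=\frac{H_n-H_{n-k}}{\mu'},\quad
\var[S]=\frac{H_{n^2}-H_{(n-k)^2}}{\mu'^2},
\label{eq:moments}
\end{equation}
and, for $\theta<(n-k+1)\mu'$,
\begin{equation}
\expec[e^{\theta S}]=\prod_{j=n-k+1}^{n}\frac{j\mu'}{j\mu'-\theta}.
\label{eq:mgf}
\end{equation}
The fountain model of \cite{JLS12} has no queues. Its mean response time is the mean in (\ref{eq:moments}), with $\mu$ for $\mu'$, plus a constant delivery time, so we do not consider it further.

\section{Fork-Join Queues}
\label{sec:fj}

\subsection{System Model}
\label{subsec:model}

\begin{defn}[$(n,k)$ fork-join system]
Jobs arrive in a Poisson process of rate $\lambda$. Each job places one task in each of $n$ first-come first-served queues. All service times are independent of each other and of the arrivals, and exponential with rate $\mu'$. A job leaves when $k$ of its tasks are complete. Its other tasks, whether waiting or in service, are then removed. The load factor is $\rho=\lambda/\mu'$.
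\end{defn}

Consider a job with service times $X_1,\dots,X_n$, and measure time from its arrival. Let $B_i\geq0$ be the time at which disk $i$ is clear of earlier jobs, and let $W=\max_i B_i$. The vector $B$ is independent of the $X_i$. The response time $R$ is the $k^{th}$ smallest of the numbers $B_i+X_i$.

\emph{At least $n-k+1$ of the $B_i$ equal $W$.} This is true for a job that finds the system empty. If it is true for a given job, then
\begin{equation}
W\leq R\leq W+S.
\label{eq:sandwich}
\end{equation}
The next job arrives after an independent exponential time $A$ of rate $\lambda$, and finds
\begin{equation}
\hat B_i=\bigl(\min(B_i+X_i,R)-A\bigr)^+,\quad \hat W=(R-A)^+.
\label{eq:next}
\end{equation}
The minimum equals $R$ for at least $n-k+1$ indices, so the property passes to the next job.

Steady state is defined as usual \cite{Loynes}. The map $B\mapsto\hat B$ is continuous and nondecreasing, so from an empty start the law of $B$ increases to a limit. The mean response time $T_{(n,k)}$ is $\expec[R]$ under this limit. The system is \emph{stable} if the limit is almost surely finite, and then $\hat W$ has the same law as $W$. Otherwise $T_{(n,k)}=\infty$, and any lower bound is trivial. If $\lambda\expec[S]<1$ the system is stable: since $\hat W\leq(W+S-A)^+$, the variable $W$ is stochastically bounded by the maximum of a random walk with negative drift. We may thus work in the steady state of a stable system from now on.

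\subsection{Bounds on Mean Response Time}
\label{subsec:bounds}
Both bounds start from the following identity, an instance of the level crossing principle of Brill and Posner \cite{BP}.

\begin{lem}
\label{lem:density}
On $(0,\infty)$, the variable $W$ has density
\begin{equation}
p(x)=\lambda\,\prob(W\leq x<R).
\label{eq:density}
\end{equation}
\end{lem}

\begin{proof}
Given $R$, the variable $\hat W=(R-A)^+$ has density $\lambda e^{-\lambda(R-x)}=\lambda\,\prob(\hat W\leq x\mid R)$ on $0<x<R$. Averaging over $R$ gives $p(x)=\lambda\,\prob(\hat W\leq x<R)$. Now $W$ and $\hat W$ have the same law and are both at most $R$. So this probability and the one in (\ref{eq:density}) both equal $\prob(R>x)-\prob(W>x)$.
\end{proof}

\begin{thm}[Upper Bound]
\label{thm:upper}
If $\rho(H_n-H_{n-k})<1$, then
\begin{align*}
T_{(n,k)}\leq{}&\frac{H_n-H_{n-k}}{\mu'}\\
&+\frac{\lambda\bigl[H_{n^2}-H_{(n-k)^2}+(H_n-H_{n-k})^2\bigr]}
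{2\mu'^2\bigl[1-\rho(H_n-H_{n-k})\bigr]}.
\end{align*}
\end{thm}

\begin{proof}
The hypothesis says that $\lambda\expec[S]<1$. For $c<\infty$, let $m_c=\expec[W\ind_{\{W\leq c\}}]=\int_0^c x\,p(x)\,dx$. By (\ref{eq:density}), (\ref{eq:sandwich}) and the independence of $S$ and $W$,
\begin{align*}
m_c&\leq\lambda\,\expec\Bigl[\ind_{\{W\leq c\}}\int_W^{W+S}x\,dx\Bigr]\\
&\leq\lambda\expec[S]\,m_c+\tfrac12\lambda\expec[S^2].
\end{align*}
Solving for $m_c$ and letting $c\to\infty$, we obtain
\begin{equation}
\expec[R]\leq\expec[S]+\expec[W]\leq\expec[S]+\frac{\lambda\expec[S^2]}{2(1-\lambda\expec[S])}.
\label{eq:upper}
\end{equation}
Now substitute (\ref{eq:moments}).
\end{proof}

\begin{rem}
The hypothesis only asks that the denominator be positive. It is implicit in \cite{JLS12} and stated in \cite{JLS14}. The inequality $R\leq W+S$ is the idea behind the split-merge comparison, and is explicit in \cite[Lemma 1]{RBB}. The calculation above is a standard derivation of the Pollaczek-Khinchin formula, applied directly to the fork-join system.
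\end{rem}

For the lower bound we need a counterpart of $R\leq W+S$. A job that finds $W=w$ turns out to be at least as slow as a lone request that is known to be unfinished at time $w$.

\begin{lem}
\label{lem:cond}
Given $W=w$, the response time $R$ is stochastically at least $S$ conditioned on $S>w$. That is,
\begin{equation}
\prob(R>x\mid W=w)\geq\frac{G(x)}{G(w)},\qquad x\geq w.
\label{eq:cond}
\end{equation}
\end{lem}

\begin{proof}
Put $r=n-k+1$. At least $r$ of the $B_i$ equal $w$, so by symmetry $R$ is stochastically at least the $k^{th}$ smallest of
\begin{equation}
w+X_1,\ \dots,\ w+X_r,\ X_{r+1},\ \dots,\ X_n.
\label{eq:list}
\end{equation}
The event $S>w$ says that at least $r$ of the $X_i$ exceed $w$. Partition it according to the set $J$ of the first $r$ such indices. Specifying $J$ imposes $X_i>w$ for $i\in J$, imposes $X_i\leq w$ for the other $i<\max J$, and imposes nothing else. Given $J$, the $X_i$ are therefore still independent. By memorylessness, each of the $r$ variables indexed by $J$ is distributed as $w$ plus a fresh service time. Each of the others is stochastically at most a fresh service time. Hence, given $J$, the variable $S$ is stochastically at most the $k^{th}$ smallest of (\ref{eq:list}) with fresh service times. Average over $J$.
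\end{proof}

\begin{thm}[Lower Bound]
\label{thm:lower}
If $\rho<n-k+1$, then
\begin{equation}
T_{(n,k)}\geq\sum_{j=n-k+1}^{n}\frac{1}{j\mu'-\lambda}.
\label{eq:lower}
\end{equation}
\end{thm}

\begin{proof}
The sum is the logarithmic derivative of (\ref{eq:mgf}) at $\theta=\lambda$, so it equals the number $L$ in (\ref{eq:L}). Define
\[
Z(x)=\expec\Bigl[\frac{\ind_{\{W\leq x\}}}{G(W)}\Bigr]
=\prob(W=0)+\int_0^x\frac{p(w)}{G(w)}\,dw.
\]
Conditioned on $S>w$, the variable $S$ has density $f(x)\ind_{\{w\leq x\}}/G(w)$. Averaging $w$ over the law of $W$ gives the probability density $f(x)Z(x)$, whose mean is at most $\expec[R]$ by Lemma~\ref{lem:cond}. Thus
\begin{equation}
\expec[Z(S)]=1,\qquad \expec[S\,Z(S)]\leq\expec[R].
\label{eq:mix}
\end{equation}
By (\ref{eq:density}) and (\ref{eq:cond}), for almost every $x>0$,
\[
Z'(x)=\frac{\lambda\,\prob(W\leq x<R)}{G(x)}\geq\lambda Z(x).
\]
Since $Z$ is absolutely continuous on bounded intervals, $z(x)=e^{-\lambda x}Z(x)$ is nondecreasing. In particular, $(S-L)z(S)\geq(S-L)z(L)$. Together with (\ref{eq:mix}), this gives
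\begin{align*}
\expec[R]-L&\geq\expec\bigl[(S-L)e^{\lambda S}z(S)\bigr]\\
&\geq z(L)\,\expec\bigl[(S-L)e^{\lambda S}\bigr]=0,
\end{align*}
where the last equality is the definition of $L$.
\end{proof}

Theorem~\ref{thm:lower} covers the whole range $\lambda<\mu'$ assumed in \cite{JLS12}. To recover the form given there, put $H_{n(n-\rho)}=\sum_{j=1}^n\frac{1}{j(j-\rho)}$. Since $\frac{1}{j-\rho}=\frac1j+\frac{\rho}{j(j-\rho)}$, the sum in (\ref{eq:lower}) is
\[
\frac{1}{\mu'}\bigl[H_n-H_{n-k}+\rho\,(H_{n(n-\rho)}-H_{(n-k)(n-k-\rho)})\bigr].
\]

\begin{rem}
The last step of the proof is Chebyshev's inequality for monotone functions. In reliability theory, $w+S$ is the next failure time of a system replaced at age $w$, and $S$ conditioned on $S>w$ is its next failure time after a minimal repair \cite{BH}. By (\ref{eq:sandwich}) and Lemma~\ref{lem:cond}, the response time lies between the two. For related comparisons of systems conditioned on survival, see \cite{LPY}.
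\end{rem}

\subsection{Extension to Other Service Time Distributions}
\label{subsec:general}
Now let the service times be independent copies of a general positive random variable $X$, with arrivals still Poisson. Section~\ref{subsec:model}, Lemma~\ref{lem:density} and the derivation of (\ref{eq:upper}) did not use the law of $X$. Hence (\ref{eq:upper}) holds whenever $\lambda\expec[S]<1$. Its right side increases with $\expec[S]$ and $\var[S]$, so these may be replaced by upper estimates as long as the denominator stays positive. This substitution is how \cite[Theorem 4]{JLS12} is obtained.

The lower bound extends as well. Recall that $X$ is \emph{new better than used} (NBU) if $\prob(X>w+t)\leq\prob(X>w)\,\prob(X>t)$ for all $w,t\geq0$. Shifted exponential and Erlang service times are examples.

\begin{thm}[Lower Bound with NBU Service Time]
\label{thm:nbu}
Suppose that $X$ is NBU, with a density and unbounded support, and that $\expec[Se^{\lambda S}]<\infty$. Then
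\[
T_{(n,k)}\geq\frac{\expec[Se^{\lambda S}]}{\expec[e^{\lambda S}]}.
\]
\end{thm}

\begin{proof}
The variable $S$ has a density, and $G$ is continuous and positive with $G(0)=1$. The proof of Lemma~\ref{lem:cond} needs only that $X$ conditioned on $X>w$ is stochastically at most $w+X$, which is the NBU property. The proof that $\expec[R]\geq L$ in Theorem~\ref{thm:lower} then applies unchanged.
\end{proof}

A different lower bound, which needs no NBU assumption and is exact for $k=1$, is due to Joshi, Soljanin and Wornell \cite{JSW}. Theorem~\ref{thm:nbu} does not supersede it.

\subsection{Numerical Example}
\label{subsec:example}
Take $n=k=2$, $\mu'=1$ and $0<\rho<1$. Nelson and Tantawi \cite{NT} showed that
\[
T_{(2,2)}=\frac{12-\rho}{8(1-\rho)}.
\]
At $\rho=1/5$ this is about $1.844$. The lower bound is about $1.806$, and the upper bound is $2$.

This system also shows why (\ref{eq:lower}) cannot be proved one stage at a time. Each disk is an $M/M/1$ queue, so the two completion times of a job have a sum with mean $2/(1-\rho)$. The second stage runs from the earlier completion to the later one, and has mean length
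\[
2T_{(2,2)}-\frac{2}{1-\rho}=\frac{1-\rho/4}{1-\rho}.
\]
This is less than the term $1/(1-\rho)$ that corresponds to this stage in (\ref{eq:lower}), even though the stage is never served at a rate above $1$. A bound on the service rate of a stage is therefore not enough to bound its duration by that of an $M/M/1$ queue.

\section{Conclusion and Future Work}
\label{sec:conclusion}
In the exponential $(n,k)$ fork-join system, a job whose predecessor leaves after time $w$ has a response time stochastically between $S$ conditioned on $S>w$ and $w+S$. One level crossing identity turns these two comparisons into the two bounds of \cite{JLS12}.

The lower comparison treats $k-1$ of the disks as free from the moment the job arrives, which is generous under heavy load. It would be interesting to sharpen the bound by retaining some of their backlog while keeping the calculation one-dimensional. We also leave open the case of disks with different speeds.

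\end{document}
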